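# Certified knockoffs for prespecified directional FDR control with more features than observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The response-guided knockoff filter controls the prespecified directional false discovery rate (FDR) in the fixed-design Gaussian linear model when $n>p+2$. We ask how far below $p$ the sample size can fall when the target direction is also known to be the only possible direction of an effect. We introduce the *certified knockoff filter*, which bounds the influence of the screened-out features and handicaps each retained feature accordingly. It has finite-sample FDR control for every design and unknown noise variance, without assuming sparsity or successful screening. For Gaussian designs with any correlation matrix bounded away from singularity, we determine the required sample size, including its leading constant: it is the statistical dimension of a cone associated with the $k$ signals. Above this threshold, the filter finds all signals at a strength of order $\sqrt{\log(p)/n}$. Below it, every procedure with a fixed-design guarantee at level $\alpha$ has power $O(\alpha)$ against some arbitrarily strong signals. The threshold is $(p+k)/2$ for independent features, but only $2k\log(p/k)$ for positively equicorrelated features with $k=o(p)$.

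## 1 Introduction

An investigator who seeks effects in one direction sometimes knows that the other direction is impossible. When a spectrum is regressed on a library of compounds, for instance, the coefficients are abundances and cannot be negative. The library may also contain many more compounds than there are measurements.

Consider the model
$$
y\sim\mathcal N(X\beta,\sigma^2I_n),\qquad \beta_l\ge0\quad\text{for }l\in\mathcal K. \tag{1}
$$
The design $X\in\mathbb R^{n\times p}$ is fixed, $\sigma>0$ is unknown, and $\mathcal K\subseteq[p]$ lists the features of known sign. Columns are oriented so that every target sign is $+1$. The prespecified directional FDR of a selected set $\hat{\mathcal S}$ (Freestone et al., 2026) is then
$$
\mathrm{FDR}^{+}_{\rm dir}\equiv\mathbb E\,\frac{|\{j\in\hat{\mathcal S}:\beta_j\le0\}|}{|\hat{\mathcal S}|\vee1}.
$$
We call a procedure *valid at level $\alpha$* if this is at most $\alpha$ for every $X$, $\beta$ and $\sigma$ in (1).

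Freestone et al. (2026) use a noisy copy of the response to decide which features receive knockoffs, lowering the sample size requirement from $n\ge2p$ to $n>p+2$. A screened-out feature needs no knockoff, but it still costs one observation, because the construction must cancel its effect exactly. If its sign is known, it should be enough to make its effect harmless. How many observations does this save, and can any method save more?

We answer both questions. Theorem 1 gives a filter that is valid for all $n$ and $p$. Theorems 2 and 3 show that, on Gaussian designs, it attains the smallest sample size at which any valid procedure can have full power at every level. For independent features, each null feature of known sign costs half an observation. Under any fixed positive equicorrelation with $k=o(p)$ signals, all the null features together cost about $2k\log(p/k)$.

### 1.1 Review of knockoff contrasts

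We describe fixed-X knockoffs through their contrasts, as in Barber and Candès (2019) and Li and Fithian (2021). Suppose that $a_j$ are orthonormal vectors with
$$
a_j^\top X_j=c_j\ge0,\qquad a_j^\top X_l=0\quad(l\ne j). \tag{2}
$$
Then $\tilde X_j\equiv X_j-2c_ja_j$ are knockoffs with separation parameters $s_j=2c_j^2$. The contrasts $a_j^\top y$ are independent $\mathcal N(c_j\beta_j,\sigma^2)$ variables.

Given statistics $W_j$, Selective SeqStep+ (SSS+) at level $\alpha$ finds the smallest nonzero $t\in\{|W_j|\}$ with
$$
1+\#\{j:W_j\le-t\}\le\alpha\,\#\{j:W_j\ge t\}.
$$
It reports $\{j:W_j\ge t\}$, or nothing if no such $t$ exists. Its FDR is at most $\alpha$ under the following assumption (Barber and Candès, 2015, 2019).

**Assumption 1.** Given $|W|$ and the non-null signs, the nonzero null signs are independent, and each is positive with probability at most $1/2$.

Section 2 develops the filter, Section 3 determines the sample size threshold, and Section 4 discusses limitations. Proofs are in the Appendix.

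## 2 Methods

### 2.1 Naive approaches when $p>n$

#### 2.1.1 Prespecifying the direction only

Suppose that $\mathcal K=\varnothing$ and every $n$ columns of $X$ are linearly independent. Partition $[p]$ into $\lceil p/(p-n)\rceil$ blocks of size at most $p-n$. For each block, some coefficient vector vanishing on that block gives the same mean $X\beta$. Adding the corresponding FDR bounds shows that every valid procedure has
$$
\mathbb P(\hat{\mathcal S}\ne\varnothing)\le\alpha\lceil p/(p-n)\rceil .
$$
Some restriction on $\beta$ is therefore needed.

#### 2.1.2 Replacing the knockoff identities by inequalities

When $\mathcal K=[p]$, one can relax (2) to $a_j^\top X_l\le0$ for $l\ne j$. Null contrasts then have nonpositive means, so FDR control survives. However, almost no separation is available.

**Proposition 1.** *Fix $\epsilon\in(0,1)$, and let $X$ have independent $\mathcal N(0,1)$ entries with $n\le(1-\epsilon)p$. With probability tending to one as $n\to\infty$, every orthonormal family with $a_j^\top X_l\le0$ for all $l\neq j$ satisfies $\sum_j(a_j^\top X_j)^2\le C(\epsilon)\,n$.*

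On the scale of unit-length columns, the *sum* of the separation parameters is bounded. This holds however the response is used to choose the contrasts.

### 2.2 Certified knockoff filter

Our filter allows the contrasts to be biased and estimates an upper bound on each bias. Fix any $\tau>0$ and form the guide $\tilde y\equiv y+\tau\zeta$, where $\zeta\sim\mathcal N(0,I_n)$ is independent of the data. For a batch $\mathcal B\subseteq[p]$ of features to be tested, we use $(X,\tilde y)$ to choose contrasts $a_j$ and *certificates* $w_j$, $j\in\mathcal B$, and a subspace $\mathcal V$ of dimension $m\ge1$.

**Condition 1 (Certification).**

(a) The $a_j$ are orthonormal, $a_i^\top w_j=0$ for all $i,j\in\mathcal B$, and $\mathcal V$ is orthogonal to all these vectors.

(b) Each $u_j\equiv a_j-w_j$ satisfies $u_j^\top\tilde y=0$ and $u_j^\top X_j\ge0$. For $l\ne j$, it satisfies $u_j^\top X_l\le0$, with equality if $l\notin\mathcal K$.

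The certificates need not be mutually orthogonal, which is how the construction avoids Proposition 1.

**Algorithm 1: Certified knockoff filter**

*Input:* $y$, $X$, $\mathcal K$, $\tau$, a level $\alpha\in(0,1)$, and $\gamma\in(0,\alpha/2]$.

1. Draw $\tilde y$. From $(X,\tilde y)$, choose disjoint batches $\mathcal B_1,\dots,\mathcal B_J$, each with a system satisfying Condition 1.
2. For each nonempty batch $\mathcal B$, put $\hat\sigma\equiv\|P_{\mathcal V}y\|/\sqrt m$, where $P_{\mathcal V}$ is orthogonal projection. Let $t_{\mathcal B}$ be the upper $\gamma/(J|\mathcal B|)$ quantile of Student's $t_m$ distribution.
3. Compute the handicaps and handicapped contrasts
$$
U_j\equiv w_j^\top y+t_{\mathcal B}\,\hat\sigma\|w_j\|,\qquad D_j\equiv a_j^\top y-U_j .
$$
4. Set $W_j\equiv\operatorname{sign}(D_j)|W_j|$. The magnitudes may be any functions of $X$, $\tilde y$, $(|D_i|)_{i\in\mathcal B}$ and $y_\perp\equiv y-\sum_{i\in\mathcal B}(a_i^\top y)a_i$.
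5. Apply SSS+ to each batch at level $(\alpha-\gamma)/J$, and return the union of the lists.

The intuition is that, given the guide, the mean of a null contrast is at most the mean of $w_j^\top y$. The handicap is an upper confidence bound for that mean. It depends on $y$ only through $y_\perp$, so conditioning on it preserves the independence of the contrasts.

**Theorem 1.** *Under (1), Algorithm 1 has $\mathrm{FDR}^{+}_{\rm dir}\le\alpha$ for all $n$, $p$, $X$, $\sigma$ and $\tau$.*

The guarantee concerns the coefficients of the full model. If several vectors in (1) give the same mean, it holds for each of them.

### 2.3 Related literature

Barber and Candès (2019) handle $p>n$ by screening on part of the sample. Their guarantees require either a screen that retains all signals or a Gaussian model for $X$, with the latter giving inference for the reduced model. Model-X knockoffs (Candès et al., 2018) require the law of $X$ and control the FDR on average over it. Our guide is adapted from Freestone et al. (2026) and is a form of data fission (Leiner et al., 2025).

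Meinshausen (2013) and Slawski and Hein (2013) showed that sign constraints can replace regularisation in estimation, particularly for positively correlated features. Lee and Taylor (2014) give exact inference for the submodel chosen by nonnegative least squares. Yi and Neykov (2021) debias constrained estimators, obtaining asymptotic intervals when a tangent cone near $\beta$ has small complexity. Closest to our guarantee is Meinshausen (2015), whose finite-sample bounds for the basis pursuit coefficients hold for any design. These papers do not determine a sharp sample size for FDR control.

Several of our ingredients are classical. Duality is used for inference under inequality constraints by Stark (1992) and Fang et al. (2023). Spending $\gamma$ on a nuisance parameter follows Berger and Boos (1994). The thresholds in Section 3 are those of *noiseless recovery* (Donoho and Tanner, 2009, 2010; Amelunxen et al., 2014). Our contribution is to show that they also govern fixed-design FDR control with unknown noise, and that a knockoff filter attains them.

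### 2.4 A concrete implementation

#### 2.4.1 Stage 1: Screening

Any screened set $\mathcal M\supseteq[p]\setminus\mathcal K$ computed from $(X,\tilde y)$ is allowed. For $\mathcal K=[p]$, we use a nonnegative version of the multi-stage method of Zhang (2013), with tuning parameters $\eta,\kappa>0$. Starting from $\mathcal M_0=\varnothing$, iterate
$$
\hat b\in\arg\min_{b\ge0}\Big\{\tfrac12\|\tilde y-Xb\|^2+\eta\sum_{l\notin\mathcal M_i}b_l\Big\},\qquad
\mathcal M_{i+1}\equiv\{l:\hat b_l>2\eta/\kappa^2\}. \tag{3}
$$
Let $\mathcal M$ be the set obtained after $\lceil\log_4p\rceil+1$ rounds.

#### 2.4.2 Stage 2: Knockoffs and certificates on the screened set

Fix an integer $m\geq1$. Report nothing if $\mathcal M$ is empty, $X_{\mathcal M}$ is rank deficient, or $|\mathcal M|+2m\ge n$. Otherwise, use a fixed rule depending only on $X_{\mathcal M}$ to choose an orthogonal decomposition
$$
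\mathbb R^n=\operatorname{span}(X_{\mathcal M})\oplus\mathcal O\oplus\mathcal V\oplus\mathcal Q,\qquad\dim\mathcal O=\dim\mathcal V=m.
$$
Split $\mathcal M$, in index order, into $J=\lceil|\mathcal M|/m\rceil$ batches whose sizes differ by at most one.

Let $c$ be the smallest singular value of $X_{\mathcal M}$, and put $H\equiv(X_{\mathcal M}^\top X_{\mathcal M})^{-1}$. The contrasts for a batch are the columns of
$$
c\,X_{\mathcal M}H_{\bullet,\mathcal B}+O\,(I-c^2H_{\mathcal B\mathcal B})^{1/2},
$$
where $O$ holds the first $|\mathcal B|$ vectors of a fixed orthonormal basis of $\mathcal O$. They are orthonormal and satisfy (2) within $\mathcal M$, with $c_j=c$. The certificates solve the quadratic programs
$$
w_j\equiv\arg\min\big\{\|w\|:\ w\in\mathcal Q,\ \ w^\top\tilde y=a_j^\top\tilde y,\ \ w^\top X_l\ge a_j^\top X_l\ \text{ for all }l\notin\mathcal M\big\}. \tag{4}
$$
If (4) is infeasible, $j$ is removed from its batch. Condition 1 then holds by construction. We take $W_j=D_j$.

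Unlike Freestone et al. (2026), we do not make $a_j$ itself orthogonal to $\tilde y$. That would force $\sum_{j\in\mathcal B}(a_j^\top y)^2\le\tau^2\|\zeta\|^2$, however strong the signals.

## 3 Results

We now study power when $\mathcal K=[p]$ and the rows of $X$ are independent $\mathcal N(0,\Omega)$ vectors. We assume that $\Omega_{jj}=1$ and $\Omega\succeq\lambda I$. The largest eigenvalue is unrestricted, and the filter is not given $\Omega$.

For a closed convex cone $\mathcal C$ with projection map $\Pi_{\mathcal C}$, the statistical dimension is
$$
\delta(\mathcal C)\equiv\mathbb E\|\Pi_{\mathcal C}g\|^2=\mathbb E\max_{v\in\mathcal C}\{2g^\top v-\|v\|^2\},\qquad g\sim\mathcal N(0,I).
$$
For a set $S\subset[p]$ of size $k<p$, define
$$
\mathcal T\equiv\{h\in\mathbb R^p:h_{S^c}\ge0\},\qquad\delta\equiv\delta(\Omega^{1/2}\mathcal T).
$$
Limits are taken as $k\to\infty$, with $\lambda>0$, $\epsilon\in(0,1)$, $\alpha$ and $\gamma$ fixed. All other quantities may vary with $k$. We write $\beta^{\rm w}$ for the weak part of $\beta$, obtained by setting its coordinates in $S$ to zero.

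### 3.1 The sample size threshold

**Theorem 2.** *Suppose that $\delta\le(1-\epsilon)n$, $\log p=o(n)$ and $\sigma\le\tau$. Run the implementation of Section 2.4 with*
$$
m=\lfloor\epsilon n/4\rfloor,\qquad\kappa=\epsilon\sqrt{\lambda n}/5,\qquad\eta=10\tau\sqrt{n\log p}.
$$
*There is a constant $C=C(\epsilon,\lambda)$ such that $\mathbb P(\hat{\mathcal S}=S)\to1$ whenever $\beta\ge0$ satisfies*
$$
\min_{j\in S}\beta_j\ge C\tau\sqrt{\frac{\log p}{n}},\qquad\|\Omega^{1/2}\beta^{\rm w}\|\le\tau\sqrt{\frac{\log p}{n}} .
$$

**Theorem 3.** *Suppose that $n\le(1-\epsilon)\delta$. There are a constant $C=C(\epsilon,\lambda)$ and a vector $\beta^\circ\ge0$ with support $S$ such that every procedure valid at level $\alpha$ satisfies*
$$
\mathbb E\,|\hat{\mathcal S}\cap S|/k\le C\alpha+o(1),
$$
*uniformly over $\sigma$ and all positive multiples $\beta$ of $\beta^\circ$. This holds even if the procedure knows $\sigma$ and $\Omega$. If $\Omega$ is the identity or is equicorrelated, $\beta^\circ$ is constant on $S$.*

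Theorem 3 needs more than non-identifiability of $\beta$, since FDR control tolerates a few doubtful discoveries. The proof shows that a fixed fraction of the signals can be set to zero simultaneously without changing $X\beta$.

### 3.2 Independent and equicorrelated features

**Proposition 2.**

*(a) If $\Omega=I$, then $\delta=(p+k)/2$.*

*(b) If $\Omega=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ for a fixed $\rho\in(0,1)$ and $k=o(p)$, then $\delta=(2+o(1))\,k\log(p/k)$.*

*(c) Under the assumptions of (b) and Theorem 2, suppose that $\beta^{\rm w}=0$, $\delta\log k=o(n)$ and $\max_j\beta_j=o(\tau/\sqrt{\log k})$. Then, with $\theta\equiv\sigma^2/(\sigma^2+\tau^2)$,*
$$
\max_{j\in S}|D_j-a_j^\top(y-\theta\tilde y)|=o_{\mathbb P}(\tau).
$$

The quantity $a_j^\top(y-\theta\tilde y)$ is the exactly centred contrast available to an analyst who knows $\sigma$ and knows that the screen missed nothing. Part (c) thus says that certification has a negligible effect on the contrasts once $n$ is well above the threshold.

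| Method and setting | Sample size |
|---|---|
| Fixed-X knockoffs | $2p$ |
| Response-guided knockoffs | $p+3$ |
| Certified knockoffs, known signs, independent features | $(1+o(1))(p+k)/2$, optimal |
| Certified knockoffs, known signs, equicorrelated features, $k=o(p)$ | $(2+o(1))k\log(p/k)$, optimal |

## 4 Discussion

Known signs allow response guidance to work with far fewer observations than features. On Gaussian designs, a finite-sample guarantee over all nonnegative coefficient vectors costs no more observations, to first order, than noiseless recovery. A poor screen or a poor choice of $\tau$ affects power only.

The results have several limitations. The sign assumption is substantive, and a feature of doubtful sign must be left out of $\mathcal K$. Theorem 2 uses tuning parameters based on $\epsilon$, $\lambda$ and an upper bound for $\sigma$, and we have not optimised its signal strength. The constant in Theorem 3 depends on $\epsilon$, so the threshold is sharp for attaining full power at *every* level $\alpha$. The exact power at a fixed level just below the threshold remains open, as does the numerical performance of the filter.

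## Appendix A: Proofs

Throughout, "with high probability" means with probability tending to one.

### A.1 Proof of Proposition 1

We use Kashin's theorem (see Szarek, 1978). For some $c_\epsilon>0$, a uniformly random subspace of $\mathbb R^p$ of dimension at most $(1-\epsilon)p$ satisfies $\|v\|_1\ge c_\epsilon\sqrt p\,\|v\|$ for all its vectors, with high probability. The row space of $X$ is such a subspace.

The vector $v_j\equiv X^\top a_j$ has at most one positive entry, so
$$
-\mathbf 1^\top v_j\ge\|v_j\|_1-2\|v_j\|\ge(c_\epsilon\sqrt p-2)\|v_j\|.
$$
Bessel's inequality gives $\sum_j(\mathbf 1^\top v_j)^2\le\|X\mathbf 1\|^2$, which is at most $2np$ with high probability. Hence $\sum_j(a_j^\top X_j)^2\le\sum_j\|v_j\|^2\le2np/(c_\epsilon\sqrt p-2)^2$. ∎

### A.2 Proof of Theorem 1

Condition on $\tilde y$, which fixes everything chosen in Step 1. With $\theta=\sigma^2/(\sigma^2+\tau^2)$,
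$$
y\mid\tilde y\sim\mathcal N(\mu,\sigma_*^2I_n),\qquad\mu\equiv(1-\theta)X\beta+\theta\tilde y,\qquad\sigma_*^2\equiv(1-\theta)\sigma^2. \tag{5}
$$
Fix a batch. By (1) and Condition 1(b), every $j\in\mathcal B$ with $\beta_j\le0$ has
$$
u_j^\top\mu=(1-\theta)\sum_l\beta_l\,u_j^\top X_l\le0. \tag{6}
$$

Let $\mathcal E$ be the event that $U_j\ge w_j^\top\mu$ for all $j\in\mathcal B$. The inequality is automatic if $w_j=0$. Otherwise, $w_j^\top(y-\mu)/(\sigma_*\|w_j\|)$ is standard normal and independent of $m\hat\sigma^2/\sigma_*^2$. The latter is a noncentral $\chi^2_m$ variable, so it stochastically dominates a central one. Since $t_{\mathcal B}\ge0$, a union bound gives $\mathbb P(\mathcal E^c\mid\tilde y)\le\gamma/J$.

Now condition also on $y_\perp$. By Condition 1(a), this fixes the $U_j$ and $\mathcal E$, and the $D_j$ are independent $\mathcal N(a_j^\top\mu-U_j,\sigma_*^2)$ variables. On $\mathcal E$, every null mean is nonpositive by (6). Given $|D|$, the signs are therefore independent, and each null sign is positive with probability at most $1/2$. The magnitudes $|W|$ are then fixed, so Assumption 1 holds on $\mathcal E$.

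The FDR of the batch, given $\tilde y$, is thus at most $(\alpha-\gamma)/J+\gamma/J$. The false discovery proportion of the union is at most the sum of those of the batches. Summing and averaging over $\tilde y$ completes the proof. ∎

### A.3 Key lemmas for Theorems 2 and 3

**Lemma A1 (Gordon, 1988).** *Let $\mathcal C\ne\{0\}$ be a closed convex cone in $\mathbb R^d$. Let $G\in\mathbb R^{N\times d}$ and $g\in\mathbb R^d$ have independent standard normal entries. For $x>0$, each of the following holds with probability at least $1-e^{-x^2/2}$:*

*(a) $\|Gv\|\ge(\sqrt{N-1}-\sqrt{\delta(\mathcal C)}-x)\|v\|$ for all $v\in\mathcal C$;*

*(b) $g^\top v\le(\sqrt{\delta(\mathcal C)}+x)\|v\|$ for all $v\in\mathcal C$;*

*(c) $G\mathcal C=\mathbb R^N$, provided that $\delta(\mathcal C)\ge1+(\sqrt N+x)^2$.*

*Proof.* Let $u$ and $v$ range over the unit vectors of $\mathbb R^N$ and $\mathcal C$. The width $w\equiv\mathbb E\max_vg^\top v$ satisfies $w^2\le\delta(\mathcal C)\le w^2+1$ (Amelunxen et al., 2014, Proposition 10.2). Gordon's min–max inequality gives
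$$
\mathbb E\min_v\max_uu^\top Gv\ge\sqrt{N-1}-w,\qquad\mathbb E\min_u\max_vu^\top Gv\ge w-\sqrt N.
$$
Both min–max values and $\max_vg^\top v$ are 1-Lipschitz, so Gaussian concentration applies. For (c), a positive second min–max value means that the convex cone $G\mathcal C$ lies in no closed half-space, and so equals $\mathbb R^N$. ∎

**Lemma A2 (Screening).** *Suppose that $\|Xh\|\ge\kappa\|h\|$ on $\mathcal T$. Let $b^*$ be the least squares coefficients of $\tilde y$ on $X_S$, extended by zeros, and put $\hat e\equiv\tilde y-Xb^*$. If $\|X^\top\hat e\|_\infty\le\eta$ and $\min_{j\in S}b^*_j\ge4\eta/\kappa^2$, then (3) returns $\mathcal M=S$.*

*Proof.* In round $i$, put $h\equiv\hat b-b^*\in\mathcal T$. Since $b^*$ is feasible, first-order optimality of $\hat b$ gives
$$
\kappa^2\|h\|^2\le\|Xh\|^2\le\sum_l\big(X_l^\top\hat e-\eta1_{\{l\notin\mathcal M_i\}}\big)h_l .
$$
Terms in $S\cap\mathcal M_i$ vanish, terms outside $S\cup\mathcal M_i$ are nonpositive, and each other term is at most $\eta|h_l|$. By Cauchy–Schwarz, $\|h\|^2\le\eta^2|\mathcal M_i\triangle S|/\kappa^4$.

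Every $l\in\mathcal M_{i+1}\triangle S$ has $|h_l|\ge2\eta/\kappa^2$. Hence $|\mathcal M_{i+1}\triangle S|\le|\mathcal M_i\triangle S|/4$, and the final symmetric difference is empty. ∎

Define
$$
\Gamma\equiv\Omega_{SS}^{-1}\Omega_{SS^c},\qquad\Omega'\equiv\Omega_{S^cS^c}-\Omega_{S^cS}\Gamma,\qquad\mathcal C'\equiv\Omega'^{1/2}\,\mathbb R_+^{p-k}.
$$
The identity $h^\top\Omega h=\|\Omega_{SS}^{1/2}(h_S+\Gamma h_{S^c})\|^2+\|\Omega'^{1/2}h_{S^c}\|^2$ shows that $\Omega^{1/2}\mathcal T$ is isometric to $\mathbb R^k\times\mathcal C'$. Therefore
$$
\delta=k+\delta(\mathcal C'). \tag{7}
$$
For $j\in S$, block inversion gives
$$
\omega_j^2\equiv(\Gamma\Omega'^{-1}\Gamma^\top)_{jj}=(\Omega^{-1})_{jj}-(\Omega_{SS}^{-1})_{jj}\le1/\lambda. \tag{8}
$$

Under the assumptions of Theorem 2, put $r\equiv\|\Omega^{1/2}\beta^{\rm w}\|/\tau=o(1)$. The vector $e\equiv\tilde y-X\beta$ is $\mathcal N(0,s^2I_n)$ and independent of $X$, where $s^2\equiv\sigma^2+\tau^2\le2\tau^2$. Chi-squared tail bounds and Lemma A1(a), with $x=n^{1/4}$, show that with high probability
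$$
\max_l\|X_l\|\le2\sqrt n,\qquad\|X\beta^{\rm w}\|\le2\sqrt n\,\tau r\le2\tau\sqrt{\log p},\qquad\|Xh\|\ge\kappa\|h\|\ \text{ on }\mathcal T. \tag{9}
$$
On this event, the smallest singular value $c$ of $X_S$ lies in $[\kappa,2\sqrt n]$.

**Lemma A3 (Short certificates).** *Under the assumptions of Theorem 2, run Stage 2 with $\mathcal M$ set equal to $S$. With high probability, (4) is feasible for every $j\in S$, and*
$$
\|w_j\|\le L_j\equiv\frac{15}{\epsilon}\Big(\omega_j+\frac{\beta_j}{\tau}+r+\sqrt{\delta/n}\Big).
$$

*Proof.* Condition on $X_S$, which fixes $\mathcal Q$ and all the contrasts. Write $X_{S^c}=X_S\Gamma+Z\Omega'^{1/2}$. Then $G\equiv[Z,\ e/s]$ has independent standard normal entries.

Let $\mathcal X$ be the closed convex cone of vectors $x=X_{S^c}h+h_0\tilde y$, where $h\ge0$ and $h_0\in\mathbb R$. With $v\equiv(\Omega'^{1/2}h,\ sh_0)$,
$$
x=X_S(\Gamma h+h_0\beta_S)+Gv+h_0X\beta^{\rm w}. \tag{10}
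$$
The vector $v$ belongs to $\mathcal C'\times\mathbb R$, which has statistical dimension $\delta-k+1$. Also $|h_0|\le\|v\|/\tau$, so on (9) the last term of (10) has norm at most $2\sqrt n\,r\|v\|$.

The dimension of $\mathcal Q$ is $N=n-k-2m$, and
$$
\sqrt{N-1}-\sqrt{\delta-k+1}\ge\frac{n-\delta-2m-2}{2\sqrt n}\ge\frac{\epsilon\sqrt n}{4}-o(1).
$$
Apply Lemma A1(a) to $P_{\mathcal Q}G$ with deviation $n^{1/4}$. Since $r\to0$, with high probability
$$
\|P_{\mathcal Q}x\|\ge\epsilon\sqrt n\,\|v\|/5\qquad\text{for all }(h,h_0). \tag{11}
$$

Next apply Lemma A1(b) to each $G^\top a_j$ with deviation $2\sqrt{\log k}$. The total failure probability is at most $1/k$. Using (8)–(10) and $k\le\delta$, we obtain
$$
a_j^\top x\le\big\{2\sqrt n\,(\omega_j+\beta_j/\tau+r)+3\sqrt\delta\big\}\|v\|\le L_j\|P_{\mathcal Q}x\|,
$$
where the second inequality is (11). The minimax theorem for compact convex sets now gives
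$$
\min_{w\in\mathcal Q,\,\|w\|\le L_j}\ \max_{x\in\mathcal X,\,\|x\|\le1}(a_j-w)^\top x=\max_{x\in\mathcal X,\,\|x\|\le1}\big\{a_j^\top x-L_j\|P_{\mathcal Q}x\|\big\}\le0 .
$$
Since $\mathcal X$ contains $\pm\tilde y$ and each $X_l$ with $l\notin S$, a minimising $w$ is feasible for (4). ∎

### A.4 Proof of Theorem 2

**The screen.** The residual $\hat e$ is the projection of $X\beta^{\rm w}+e$ onto $\operatorname{span}(X_S)^\perp$. Moreover, $b_S^*-\beta_S=X_S^+(X\beta^{\rm w}+e)$, and on (9) the rows of the pseudoinverse $X_S^+$ have norm at most $1/\kappa$. A union bound at $2\sqrt{\log p}$ standard deviations gives, with high probability,
$$
\|X^\top\hat e\|_\infty\le(4+4\sqrt2)\tau\sqrt{n\log p}\le\eta,\qquad\|b^*_S-\beta_S\|_\infty\le5\tau\sqrt{\log p}/\kappa .
$$
For sufficiently large $C(\epsilon,\lambda)$, Lemma A2 yields $\mathbb P(\mathcal M=S)\to1$. It therefore suffices to analyse the filter with $\mathcal M$ set equal to $S$.

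**The handicaps.** The number of batches is bounded. Since $\mathcal V$ is orthogonal to $X_S$ and depends only on $X_S$, (9) and $\log p=o(m)$ give $\hat\sigma\le2\tau$ with high probability. Furthermore,
$$
\mathbb P(t_m>3\sqrt{\log k})\le k^{-2}+\mathbb P(\chi^2_m<4m/9)=o(1/k),
$$
so eventually $t_{\mathcal B}\le3\sqrt{\log k}$.

**The contrasts.** We have $u_j^\top X\beta=c\beta_j+u_j^\top X\beta^{\rm w}$ and $1-\theta\ge1/2$. Apply (5) conditionally on $(X,\tilde y)$, and use (9) and a union bound. With high probability,
$$
u_j^\top y\ge\kappa\beta_j/2-4\tau\sqrt{\log p}\,\|u_j\|\qquad\text{for all }j\in S.
$$
By Lemma A3,
$$
D_j=u_j^\top y-t_{\mathcal B}\hat\sigma\|w_j\|\ge\kappa\beta_j/2-10\tau\sqrt{\log p}\,(1+L_j).
$$
The term $\beta_j/\tau$ in $L_j$ contributes $150\beta_j\sqrt{\log p}/\epsilon=o(\kappa\beta_j)$. The other terms of $L_j$ are bounded in terms of $\epsilon$ and $\lambda$. Thus every $D_j$ is positive when $C$ is large enough. The batch sizes tend to infinity, so SSS+ selects each batch in full. ∎

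### A.5 Proof of Theorem 3

**Choice of $\beta^\circ$.** For $g\sim\mathcal N(0,I_p)$, let $h=h(g)$ maximise
$$
\Phi(h)\equiv2g^\top\Omega^{1/2}h-h^\top\Omega h
$$
over $\mathcal T$. Then $\Omega^{1/2}h$ is the projection of $g$ onto $\Omega^{1/2}\mathcal T$. It follows that $\mathbb E\Phi(h)=\delta$, that $\mathbb E\|h\|^2\le\delta/\lambda$, and that $h$ is $\lambda^{-1/2}$-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}(h_j)\le1/\lambda$. Since the coordinates in $S$ are unconstrained,
$$
\Phi(h+z)=\Phi(h)-z^\top\Omega z\qquad\text{for every $z$ supported on }S. \tag{12}
$$

Set $\beta_j^\circ\equiv|\mathbb Eh_j|+\lambda^{-1/2}$ on $S$, and zero elsewhere. By symmetry, it is constant on $S$ for identity or equicorrelated $\Omega$. Since $k\le\delta$,
$$
\mathbb Eh_j^2\le(\beta_j^\circ)^2\quad(j\in S),\qquad\|\beta^\circ\|^2\le4\delta/\lambda. \tag{13}
$$

For $I\subseteq S$, define the polyhedral cone
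$$
\mathcal T_I\equiv\{b-t\beta^\circ:\ b\ge0,\ b_I=0,\ t\ge0\}\subseteq\mathcal T,
$$
and put $\delta_I\equiv\delta(\Omega^{1/2}\mathcal T_I)\le\delta$. Let $I$ contain each element of $S$ independently with probability $q$, independently of $g$. We claim that some $q=q(\epsilon,\lambda)\in(0,1)$ satisfies
$$
\mathbb E(\delta-\delta_I)\le\epsilon\delta/4. \tag{14}
$$
To prove this, we move $h$ into $\mathcal T_I$ in two steps. Both perturbations are centred, which avoids any dependence on the largest eigenvalue of $\Omega$.

**Truncation.** Fix $t\ge2$. Put $f_j\equiv(-(t-1)\beta_j^\circ-h_j)_+$ on $S$, and zero elsewhere. Since $f_j\le(\mathbb Eh_j-h_j-(t-1)\lambda^{-1/2})_+$, the variance bound gives
$$
\mathbb Ef_j\le\lambda^{-1/2}\le\beta_j^\circ,\qquad\mathbb P(f_j>0)\le(t-1)^{-2}.
$$
Hence $h'\equiv h+f-\mathbb Ef$ satisfies $h'+t\beta^\circ\ge0$.

Almost everywhere, the Jacobian of $f$ is $-\operatorname{diag}(1_{\{f_j>0\}})\nabla h$. The Poincaré inequality, $\|\nabla h\|_{\rm op}^2\le1/\lambda$ and $\Omega_{jj}=1$ imply
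$$
\mathbb E\|\Omega^{1/2}(h'-h)\|^2\le\mathbb E\|\Omega^{1/2}\nabla f\|_F^2\le\frac1\lambda\sum_{j\in S}\mathbb P(f_j>0)\le\frac{\delta}{\lambda(t-1)^2}. \tag{15}
$$
Also $\operatorname{Var}(f_j)\le1/\lambda$, so (13) gives $\mathbb E(h_j'+t\beta_j^\circ)^2\le(t+2)^2(\beta_j^\circ)^2$ for $j\in S$.

**Random deletion.** This step is a form of Maurey's sparsification argument. Put $h''_l\equiv h_l$ outside $S$, and
$$
h_j''\equiv-t\beta_j^\circ+\frac{1_{\{j\notin I\}}}{1-q}\,(h_j'+t\beta_j^\circ)\qquad(j\in S).
$$
Then $h''\in\mathcal T_I$. Given $g$, its coordinates in $S$ are independent, with means $h_j'$ and variances $q(h_j'+t\beta_j^\circ)^2/(1-q)$. By (12), (13) and (15),
$$
\mathbb E(\delta-\delta_I)\le\mathbb E\|\Omega^{1/2}(h''-h)\|^2\le\frac\delta\lambda\Big\{\frac1{(t-1)^2}+\frac{4q(t+2)^2}{1-q}\Big\}.
$$
Choosing first $t$ large and then $q$ small proves (14).

**From cones to power.** Call $I$ *removable* if $\delta_I\ge(1-\epsilon/2)\delta$. By (14) and Markov's inequality, $I$ is removable with probability at least $1/2$. For each removable $I$, Lemma A1(c) shows that $X\mathcal T_I=\mathbb R^n$ with high probability, uniformly in $I$.

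On that event, $X\beta^\circ=X(b-t'\beta^\circ)$ for some $t'\ge0$ and some $b\ge0$ with $b_I=0$. Thus $X\beta^\circ=Xb/(1+t')$. Every positive multiple $\beta$ of $\beta^\circ$ therefore gives the same law of $y$ as a nonnegative vector that vanishes on $I$. Validity for this design, followed by averaging over $X$, yields
$$
\mathbb E\,\frac{|\hat{\mathcal S}\cap I|}{|\hat{\mathcal S}|\vee1}\le\alpha+o(1). \tag{16}
$$

Put $\pi_j\equiv k^{-1}\mathbb P(j\in\hat{\mathcal S},\ |\hat{\mathcal S}|\le2k)$. By (16), every removable $I$ has $\sum_{j\in I}\pi_j\le2\alpha+o(1)$. For random $I$, this sum has mean $q\sum_{j\in S}\pi_j$ and variance at most $1/(4k)$. It is therefore within $k^{-1/2}$ of its mean with probability at least $3/4$, and so some removable $I$ has this property. Consequently
$$
\sum_{j\in S}\pi_j\le2\alpha/q+o(1).
$$
Finally, $|\hat{\mathcal S}|>2k$ forces a false discovery proportion above $1/2$, so it has probability at most $2\alpha$. The power is thus at most $2\alpha(1+1/q)+o(1)$. ∎

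### A.6 Proof of Proposition 2

(a) This follows from (7) and $\delta(\mathbb R_+^{p-k})=(p-k)/2$.

(b) Here $\Omega'=(1-\rho)(I+\mathbf 1\mathbf 1^\top/k')$, where $k'\equiv k+(1-\rho)/\rho$. Thus $\mathcal C'$ is isometric to $\{(h,\mathbf 1^\top h/\sqrt{k'}):h\ge0\}$, whose polar cone is $\{(v,-x\sqrt{k'}):x\in\mathbb R,\ v\le x\mathbf 1\}$. The norm of the projection onto a cone equals the distance to its polar. Hence, for independent standard normal $g_l$,
$$
\delta=k+\mathbb E\min_{x\in\mathbb R}\Big\{(g_0+x\sqrt{k'})^2+\sum_{l=1}^{p-k}(g_l-x)_+^2\Big\}.
$$
Taking $x=\sqrt{2\log(p/k)}$ and using $\mathbb E(g_1-x)_+^2\le e^{-x^2/2}$ gives $\delta\le2k'\log(p/k)+2k+1$.

For the lower bound, fix $a\in(0,1)$ and put $x_0\equiv a\sqrt{2\log(p/k)}$. Uniformly over $x\ge x_0$, the first term is at least $(2a^2-o_{\mathbb P}(1))k\log(p/k)$. For $x\le x_0$, the sum is at least $\#\{l\ge1:g_l>x_0+1\}$. This count is binomial with mean $k(p/k)^{1-a^2-o(1)}$, so it exceeds $2k\log(p/k)$ with high probability. Taking expectations and letting $a\uparrow1$ proves (b).

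(c) We may again set $\mathcal M=S$. Since $(\Omega^{-1})_{jj}\le1/(1-\rho)$ and $(\Omega_{SS}^{-1})_{jj}=(1-1/k')/(1-\rho)$, (8) gives $\omega_j^2\le1/\{(1-\rho)k\}$. The assumptions then imply $\sqrt{\log k}\,\max_jL_j\to0$.

Because $w_j^\top X\beta=0$, we have $w_j^\top\mu=\theta a_j^\top\tilde y$. By (5), Lemma A3 and the bounds on $t_{\mathcal B}$ and $\hat\sigma$ in Section A.4, with high probability
$$
|D_j-a_j^\top(y-\theta\tilde y)|\le|w_j^\top(y-\mu)|+t_{\mathcal B}\hat\sigma\|w_j\|\le8\tau L_j\sqrt{\log k}
$$
for all $j\in S$. ∎
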